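# A Sharp Sampling Threshold for Identifiability in Sparse Matrix Tri-Factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix tri-factorisation explains relational data as $R=ASB^T$, where the row-sparse matrices $A\in\mathbb R^{n\times k_A}$ and $B\in\mathbb R^{m\times k_B}$ describe two collections of objects and $S$ describes how their latent components interact. Existing recovery theory splits this model into two dictionary learning problems and requires the whole of $R$. In practice, most entries are missing.

We determine how many random entries identify the three factors. Suppose the rows of $A$ and $B$ have $s_A$ and $s_B$ nonzeros in unknown random positions, and all values are generic. When both sparsity levels are superlogarithmic, we prove, over a wide range of sizes, a sharp threshold at the parameter count $ns_A+ms_B+k_Ak_B$. For all smaller sparsity levels, we determine the threshold up to a constant factor.

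Uniqueness is global: it holds against every equally sparse factorisation, whatever its supports. It also holds when each row and column has far fewer observations than the rank of $R$, where low-rank completion and both two-factor problems are unidentifiable.

## 1 Introduction

Ratings, gene expression levels and links in a knowledge graph are all recorded as a matrix $R\in\mathbb R^{n\times m}$ relating two collections of objects. Factorisation models explain such a matrix through latent components. A sparse two-factor model $R=AD$ describes each row object by a few components and leaves the column objects unstructured. A sparse tri-factorisation $R=ASB^T$ describes both collections in this way and records the interactions in $S$. The components can be interpreted only if the data determine them.

Mu (2026) studied how sparsity governs identifiability in real-valued tri-factorisation. That work uses the singular value decomposition of $R$ to obtain two auxiliary dictionary learning problems. It proves local convergence for $k$ incoherent components and at most order $k^{1/3}$ nonzeros per row. The construction needs every entry of $R$, and each auxiliary problem uses the sparsity of only one factor.

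This leaves a basic question: what is gained by having sparsity on both sides at once? We answer it for incomplete data. Completing a matrix of rank $k$ takes at least $k\max(n,m)$ entries, whereas a sparse tri-factorisation has only

$$P=ns_A+ms_B+k_Ak_B$$

parameters. It is not evident that $P$ entries should suffice. The supports are unknown, and the observations may be so sparse that almost no two rows share an observed column.

Our contributions are as follows.

- **A sharp threshold.** Above logarithmic sparsity, $(1+\varepsilon)P$ random entries identify all three factors with high probability, and $(1-\varepsilon)P$ entries do not (Theorem 12 and Corollary 14).
- **The correct order at smaller sparsity.** Up to a constant factor, the only further obstructions are an unobserved row or column and an unobserved latent interaction (Theorem 13).
- **A strategy for unknown supports.** We test a competing factorisation through a single rank-one matrix in its tangent space. This avoids enumerating supports, which would cost a logarithmic factor.

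The results concern identifiability. We do not claim an efficient algorithm at the threshold.

## 2 Background and Related Work

### 2.1 Sparse Factorisation of Complete Matrices

Uniqueness of sparse two-factor models has been studied for random coefficients (Spielman et al., 2012) and under deterministic conditions (Hillar and Sommer, 2015; Cohen and Gillis, 2019; Zheng et al., 2021). Sitharam et al. (2016) relate local uniqueness with known supports to combinatorial rigidity. These works, like Mu (2026), assume complete data.

### 2.2 Factorisation with Missing Entries

Incoherent $n\times n$ matrices of rank $k$ can be completed from order $nk\log n$ entries (see Yan et al., 2026). Sparsity on one side can reduce the number of observations per object on that side (Eriksson et al., 2012; Soni et al., 2016), but the dense factor must still be learned.

The closest work is Klopp et al. (2019), which treats our model class and extends the biclustering results of Gao et al. (2016). For bounded factors and $N$ observations, their least squares estimator has mean squared error $P/N$ up to logarithmic factors. This bound does not vanish with the noise and does not identify the factors.

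For binary block-constant matrices with $k$ clusters per side, Xu et al. (2014) obtain exact recovery from order $n\sqrt{k\log n}$ entries. They suggest that an optimal method may have to use both sides jointly. Riegler et al. (2023) attain dimension counts for structured matrices, using generic rank-one measurements in place of entries.

### 2.3 Generic Identifiability

We follow the algebraic approach to completion of Singer and Cucuringu (2010) and Király et al. (2015). Thresholds in fixed dimension are known for graph rigidity (Lew et al., 2023; Peled, 2026) and tensor completion (Hamaguchi and Tanigawa, 2024).

We borrow several ideas from rigidity theory:

- equality of tangent spaces at generic solutions (Connelly, 2005; Gortler et al., 2010), including solutions with different combinatorial structure (Gortler et al., 2019);
- rigidity after deleting a vertex (Tanigawa, 2015);
- growth of the closure under random sampling (Lew et al., 2023);
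- counting edges in rigid components (Theran, 2009);
- specialising generic points to a few positions (Krivelevich et al., 2023).

One union bound is a sample compression argument (Littlestone and Warmuth, 1986).

## 3 Problem Description

### 3.1 Notations

The rows of $A$ and $B$ are written as column vectors $a_i$ and $b_j$, with supports $I_i$ and $J_j$. Column indices of $A$ and $B$ are called *atoms*, and $C_t=\{i:t\in I_i\}$. We put $D=SB^T$ and write $D_j$ for its $j$-th column.

The number of nonzero entries of $M$ is $\|M\|_0$. The *weight* of an $n\times m$ matrix is $\|M\|_0/(nm)$, and $M_\Omega$ is its restriction to a set of positions $\Omega$. The field generated by the entries of some matrices is denoted by $\mathbb Q(\cdot)$. Numbers are *generic over* a field if they are algebraically independent over it.

Finally, let

$$k=\min(k_A,k_B),\qquad K=k_Ak_B,\qquad \ell=\log(n+m),\qquad P_0=P-k_A-k_B,$$

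$$Q=\Big(n+m+\frac{K}{s_As_B}\Big)\ell+\frac{K}{\min(s_A,s_B)}.$$

Every statement about $A$ and the rows has a transposed version for $B$ and the columns, which we use freely.

### 3.2 Tri-Factorisation from Sampled Entries

A *monomial* matrix is the product of a permutation matrix and an invertible diagonal matrix. Such matrices describe the unavoidable ambiguity of the model.

**Definition 1 (Identifiability).** The triple $\theta=(A,S,B)$ is *identifiable from* $\Omega$ if every real triple $(A',S',B')$ of the same dimensions with

$$(A'S'B'^T)_\Omega=R_\Omega,\qquad \|A'\|_0+\|B'\|_0\le\|A\|_0+\|B\|_0 \tag{1}$$

satisfies $A'=AW$, $B'=BW'$ and $S=WS'W'^T$ for monomial matrices $W,W'$.

We call a triple satisfying (1) a *competitor*. Its nonzeros may be placed anywhere. Identifiability therefore means that the true triple is the unique sparsest fit to the observations, and $s_A,s_B$ need not be known.

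## 4 A Linearisation Strategy for Sparsity Analysis

### 4.1 Generative Model

**Assumption 2 (Random Supports).** The sets $I_i\subseteq[k_A]$ and $J_j\subseteq[k_B]$ are independent and uniform among sets of sizes $s_A\ge1$ and $s_B\ge1$.

**Assumption 3 (Continuous Values).** Given the supports, the $P$ parameters, namely the nonzero entries of $A,B$ and all entries of $S$, have a joint density.

**Assumption 4 (Uniform Sampling).** The set $\Omega$ consists of $N$ independent uniform samples from $[n]\times[m]$, drawn independently of $\theta$.

**Assumption 5 (Size Range).** For a constant $C$ specified in each result,

$$k\ge C\max(s_A,s_B,\ell),\qquad n\ge Ck_A\ell,\qquad m\ge Ck_B\ell .$$

**Remarks:** Assumption 2 is the support model of Mu (2026). Assumption 3 is used only to make the parameters generic over $\mathbb Q$, which then holds almost surely. We require no incoherence, boundedness or moment condition. When $k_A>k_B$, the dictionary $D$ is overcomplete, having $k_A$ rows and rank $k_B$.

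### 4.2 Tangent Space Construction

The two sides cannot be treated separately. Suppose $N<kn$. Some row then has fewer than $k$ observations, so a nonzero vector in the row space of $R$ vanishes at all of them. Adding this vector to that row changes $R$ while preserving the observations, the rank bound and the sparse factor $B$. The same argument applies to $A$ when $N<km$.

We therefore linearise all three factors together. A *direction* is a triple $(\dot A,\dot S,\dot B)$ with $\dot A,\dot B$ supported within the supports of $A,B$. Its *tangent matrix* is

$$\dot R=\dot ASB^T+A\dot SB^T+AS\dot B^T .$$

These matrices form a linear space $\mathcal T$. The *scaling directions* $(A\Lambda,-\Lambda S-S\Lambda',B\Lambda')$, with $\Lambda,\Lambda'$ diagonal, have $\dot R=0$.

For a set $F$ of positions, its *rank* $r(F)$ is the rank of the functionals $\dot R\mapsto\dot R_{ij}$, $(i,j)\in F$. Its *closure* consists of all positions whose functional lies in their span.

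The strategy has two stages. First, we show that no nonzero tangent matrix vanishes on $\Omega$. This forces every competitor to satisfy

$$(xy^T)_\Omega\in\mathcal T_\Omega\qquad\text{for all }x\in\operatorname{col}A',\ y\in\operatorname{col}B'. \tag{2}$$

Second, we apply (2) to one generic pair $(x,y)$. This pair has only $n+m$ coordinates, so a small fraction of the sample can test all such pairs simultaneously.

## 5 Properties of Problem Matrices

This section states the structural results used in both stages. Their proofs are in Appendix B.

### 5.1 Coefficient Matrices

Put $h=ns_A/k_A$.

**Lemma 6 (Regular Supports).** Fix $0<\gamma\le1/8$. For $C$ large, the following statements and their transposes hold with probability at least $1-e^{-20\ell}$.

- (S1) $|C_t|\le1.01h$ for every atom $t$.
- (S2) $|\bigcup_{t\in T}C_t|\ge0.98h|T|$ whenever $|T|\le k_A/(100s_A)$.
- (S3) For every set $T$ of atoms, at most $\big((|T|/k_A)^{s_A}+\gamma\big)n$ rows have $I_i\subseteq T$.

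The remaining lemmas of this section are deterministic. They assume (S1)–(S3), generic parameters and a sufficiently large $C$.

**Lemma 7 (Spans).**

1. For any set of $\alpha n$ rows with $\alpha>2\gamma$, the span of their vectors $a_i$ contains a coordinate subspace of dimension at least $(\alpha-2\gamma)^{1/s_A}k_A\ge(\alpha-2\gamma)k_A$.
2. If $\{b_j:j\in Y\}$ has rank at least $d$, then any $d$ rows of $D$ are linearly independent on $Y$. In particular, any $3s_A$ rows of $D$ are independent on any set of at least $m/2$ columns.

Call a set of rows *solid* if each atom occurs in none of its rows or in at least $0.8h$ of them.

**Lemma 8 (Solid Sets).**

1. Every set $\mathcal X$ of at most $n/2000$ rows is disjoint from a solid set that omits at most $6|\mathcal X|$ rows and at most $6|\mathcal X|/h$ atoms.
2. If $X,X'$ are solid, every atom used by both occurs in at least $h/2$ rows of $X\cap X'$. The vectors $a_i$, $i\in X\cap X'$, span the coordinate subspace of these atoms.

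### 5.2 Tangent Matrices

Call $y\in\mathbb R^m$ *$\rho$-free* if no combination of at most $s_A$ rows of $D$ agrees with $y$ in $(1-\rho)m$ or more coordinates.

**Lemma 9 (Row Structure).** There is an absolute constant $C_0$ with the following property. Let $0<\rho\le1/2$, and suppose

$$M=\dot AD+AG+xy^T$$

has weight at most $w\le\rho/C_0$. Here $\dot A$ is supported within the support of $A$, and $G$ is arbitrary. Assume one of the following:

- $x=0$; or
- $y$ is $\rho$-free, and the nonzero entries of $A$ are generic over $\mathbb Q(S,B,y)$.

Then there are a diagonal $\Lambda$ and a vector $p$ such that $\dot A=A\Lambda$ and $x=Ap$ outside at most $C_0wn/\rho$ rows.

**Lemma 10 (Light Tangent Matrices).** There is an absolute constant $C_1$ with the following property. Suppose a direction has a tangent matrix of weight at most $w\le1/C_1$. After subtracting a scaling direction:

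- $\dot A$ has at most $C_1wn$ nonzero rows, and $\dot B$ has at most $C_1wm$;
- $\dot S$ is supported on at most $C_1wk_A/s_A$ rows, $C_1wk_B/s_B$ columns and $C_1wK/(s_As_B)$ further entries.

Taking $w=0$ gives $\dim\mathcal T=P_0$.

Fix $\zeta>0$. For a set $F$ of positions, let $X_F$ be the rows containing at least $\zeta m$ positions of $F$, and $Y_F$ the columns containing at least $\zeta n$. Call $F$ *thick* if $|X_F|\ge\zeta n$.

**Lemma 11 (Rank of Thick Sets).** Fix $\zeta,\tau\in(0,1)$ and $\gamma\le\tau\zeta/16$. If $C$ is large and $N\ge P+CQ$, every thick set satisfies

$$r(F)\ge s_A|X_F|+s_B|Y_F|+K-5\tau N .$$

## 6 Main Results

### 6.1 Global Identifiability

**Theorem 12 (Identifiability at the Parameter Count).** For every $0<\varepsilon\le1$ there is a constant $C=C(\varepsilon)$ with the following property. Suppose Assumptions 2–5 hold and

$$N\ge(1+\varepsilon)P+CQ. \tag{3}$$

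Then $(A,S,B)$ is identifiable from $\Omega$ with probability at least $1-(n+m)^{-5}$.

**Proof Sketch:** Suppose the first $P$ samples had a large rank deficiency. A maximally overdetermined subset would then have a thick closure $F$ and would lie almost entirely in $X_F\times Y_F$. Lemma 11 shows that this rectangle receives too few samples for that to happen. Hence the first $P$ samples are nearly independent.

A few more samples eliminate tangent matrices of large weight. Lemma 10 lets us eliminate the remaining ones scale by scale (Appendix C).

For a competitor, let $\beta$ measure the fraction of rows on which its column spaces depart from those of $A$ and $B$. We apply the rank-one test (2), count zero patterns, and use Lemma 9. This replaces $\beta$ by $\beta/2$, so $\beta=0$. Sparsity then forces monomial changes of basis (Appendix D).

### 6.2 Necessary Sample Size

**Theorem 13 (Obstructions).** Suppose Assumptions 2–5 hold with a sufficiently large absolute constant $C$, and put $L=\max(n,m)$. If

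$$N<\max\Big\{P_0,\ \tfrac12L\log L,\ \frac{K\log K}{4s_As_B}\Big\},$$

then, with probability tending to one as $k\to\infty$, some competitor with the true supports has $A'S'B'^T\ne R$.

**Corollary 14 (Sampling Threshold).** Suppose Assumptions 2–4 hold, $\max(s_A,s_B,\ell)=o(k)$, $k_A\ell=o(n)$ and $k_B\ell=o(m)$.

1. Suppose $Q=o(P)$, as happens when $\min(s_A,s_B)/\ell\to\infty$. For each fixed $\varepsilon>0$, the probability of identifiability tends to one if $N\ge(1+\varepsilon)P$, and to zero if $N\le(1-\varepsilon)P$.
2. At all sparsity levels, the threshold is within absolute constant factors of

$$ns_A+ms_B+k_Ak_B+(n+m)\log(n+m)+\frac{k_Ak_B\log(k_Ak_B)}{s_As_B}.$$

**Remarks:** Take $n=m$, $k_A=k_B=\sqrt n$ and $s_A=s_B=\log^2n$. The threshold is $(2+o(1))n\log^2n$. By Section 4.2, low-rank completion and each one-sided sparse model need at least $n^{3/2}$ entries. Using both sparse factors jointly therefore saves a polynomial factor.

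The obstructions of Theorem 13 remain when the supports are known. In the regime of part 1, not knowing the supports thus costs nothing to first order.

## 7 Conclusion and Future Works

Above logarithmic sparsity, a generic sparse tri-factorisation becomes identifiable as soon as the number of observed entries exceeds the number of parameters by any fixed proportion. This can happen far below the sample size needed by either two-factor model.

Several questions remain. The constant $C(\varepsilon)$ from our proof is very large, and we have not found the exact constant when the logarithmic terms dominate. Assumption 3 excludes discrete coefficients and rank-deficient $S$. Efficient recovery and quantitative stability near the threshold are also left open.

## Appendix A. Used Existing Results

**Tail bounds.** We use the standard Chernoff, Hoeffding and Efron–Stein inequalities. In particular, suppose each of $N'$ trials succeeds with conditional probability at least $\pi$, and put $\mu=\pi N'$. The probability of at most $\mu-t$ successes is then at most $e^{-t^2/(2\mu)}$.

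**Specialisation.** Consider a matrix of polynomials over a field $\mathbb K\subseteq\mathbb R$. Its rank at a point generic over $\mathbb K$ is at least its rank at any other point. A matrix with generic nonzero entries has rank equal to the size of a maximum matching in its support (Edmonds, 1967).

**Field theory.** We use four standard facts in characteristic zero.

- (F1) The values of polynomials at a generic point have transcendence degree equal to the rank of their Jacobian there.
- (F2) Derivations extend to algebraic extensions.
- (F3) Let $Z$ be algebraically independent over $\mathbb Q$, and let $Z_i\subseteq Z$. A number algebraic over every $\mathbb Q(Z_i)$ is algebraic over $\mathbb Q(\bigcap_iZ_i)$. Indeed, its minimal polynomial over $\mathbb Q(Z)$ has coefficients in every $\mathbb Q(Z_i)$.
- (F4) Let a matrix $M$ and a subspace $V$ be defined over $\mathbb K$. If $p$ is generic over $\mathbb K$ and $Mp\in V$, then $\operatorname{col}M\subseteq V$.

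**Zero patterns (Rónyai et al., 2001).** Let $f_1,\dots,f_u$ be polynomials of degree at most $e$ in $d$ variables over a field. As $z$ varies, the set $\{i:f_i(z)=0\}$ takes at most $\binom{ue+d}{d}\le(ue+1)^d$ values.

## Appendix B. Proofs of Key Matrix Properties

### B.1 Proof of Lemma 6

The size $|C_t|$ is binomial with mean $h\ge C\ell$, so Chernoff's bound gives (S1).

For (S2), put $z=s_A|T|/k_A\le0.01$. A row meets $T$ with probability at least $1-e^{-z}\ge0.995z$. Thus (S2) fails for a given $T$ with probability at most $e^{-ch|T|}$, for an absolute $c>0$. There are at most $e^{\ell|T|}$ sets of that size.

For (S3), a row has $I_i\subseteq T$ with probability at most $(|T|/k_A)^{s_A}$. Hoeffding's bound gives total failure probability at most $2^{k_A}e^{-2\gamma^2n}$. ∎

### B.2 Proof of Lemma 7

Let $X$ be the given set of rows. By König's theorem, there is $X'\subseteq X$ such that the rows in $X$ have rank $|X\setminus X'|+|T|$, where $T=\bigcup_{i\in X'}I_i$. The rows in $X'$ therefore have rank $|T|$ and span $\mathbb R^T$. Also $|X\setminus X'|\le k_A\le\gamma n$. Applying (S3) to $T$ proves part 1.

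For part 2, the chosen $d$ rows of $S$ can be specialised so that their products with the $b_j$ have rank $d$. Since $S$ is generic over $\mathbb Q(B)$, the actual products also have rank $d$. By part 1, any $m/2$ of the $b_j$ have rank at least $k_B/4\ge3s_A$. ∎

### B.3 Proof of Lemma 8

Delete the rows in $\mathcal X$ and start with $T=\emptyset$. While some atom $t\notin T$ occurs in fewer than $0.8h$ remaining rows, add it to $T$ and delete those rows. At every stage, at most $|\mathcal X|+0.8h|T|$ rows have been deleted.

By (S2), $0.18h|T|\le|\mathcal X|$ as long as $|T|\le k_A/(100s_A)$. Hence $|T|$ never reaches $\lfloor k_A/(100s_A)\rfloor\ge k_A/(200s_A)$, since that would force $|\mathcal X|\ge0.0009n$. The final set is solid and satisfies both bounds.

For part 2, an atom used by both sets occurs in at least $0.8h+0.8h-1.01h\ge h/2$ common rows. The common rows use no other atoms. Each row has $s_A\le h/2$ atoms, so Hall's condition gives a matching covering all these atoms. ∎

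### B.4 Proof of Lemma 9

**Pruning.** Let $\mathcal X_j=\{i:M_{ij}\ne0\}$. If $|\mathcal X_j|\le n/2000$, let $X_j$ be the solid set given by Lemma 8. Otherwise let $X_j=\emptyset$. In both cases $n-|X_j|\le2000|\mathcal X_j|$.

Put $Y_i=\{j:i\in X_j\}$. At most $6000wn/\rho$ rows have $|Y_i|<(1-\rho/3)m$. For $C_0$ large, Lemma 8 gives a solid set $X$ that avoids these rows and omits at most $C_0wn/\rho$ rows. Let $T$ be the set of atoms used by $X$.

**A linear system.** Consider the equations

$$\dot a_i^TD_j+x_iy_j+a_i^TG_j=0\qquad(j\in[m],\ i\in X\cap X_j). \tag{4}$$

The unknowns are $\dot a_i\in\mathbb R^{I_i}$ and $x_i$ for $i\in X$, together with those entries of $G$ that occur in (4).

For $\Lambda$ and $p$ supported on $T$, the choice

$$\dot A=A\Lambda,\qquad x=Ap,\qquad G=-\Lambda D-py^T$$

solves (4). By Lemma 8, these solutions form a space of dimension $2|T|$. We must show that there are no others. Since $A$ is generic over $\mathbb Q(S,B,y)$, it suffices to find a specialisation of $A$ at which the solution space has dimension at most $2|T|$.

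**The specialisation.** Choose $z_i\in I_i$ for each $i\in X$ so that:

- (a) for every $j$, each atom used by $X\cap X_j$ equals $z_i$ for some $i\in X\cap X_j$;
- (b) for every $z\in T$ and all $t,t'\ne z$, some $i\in X$ has $z_i=z$ and $t,t'\notin I_i$.

To see that this is possible, note that (S1) and (S2) give $|C_z\cap C_t|\le0.06h$. Each requirement therefore has at least $h/2$ candidate rows. Under independent uniform choices, it fails with probability at most $e^{-n/(2k_A)}$. There are at most $mk_A+k_A^3$ requirements, so some choice satisfies them all.

Specialise $a_i$ to the standard basis vector $e_{z_i}$. If $z_i=z_{i'}=z$, subtracting two equations of (4) gives

$$(\dot a_i-\dot a_{i'})^TD_j+(x_i-x_{i'})y_j=0\qquad(j\in Y_i\cap Y_{i'}). \tag{5}$$

Suppose $x_i\ne x_{i'}$. Then $y=D^Tv$ on $Y_i\cap Y_{i'}$, with $v$ supported in $I_i\cup I_{i'}$. Since $y$ is $\rho$-free, $v$ has more than $s_A$ nonzeros. Choose $t\notin I_i$ and $t'\notin I_{i'}$ in its support. By (b), some $i''$ has $z_{i''}=z$ and avoids both atoms.

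The value $x_{i''}$ differs from at least one of $x_i,x_{i'}$, say $x_i$. Then $y=D^Tv'$ on $Y_i\cap Y_{i''}$, with $v'$ supported in $I_i\cup I_{i''}$. In particular, $v'_t=0\ne v_t$. The nonzero vector $v-v'$ has at most $3s_A$ nonzeros, yet $D^T(v-v')$ vanishes on at least $(1-\rho)m\ge m/2$ columns. This contradicts Lemma 7.

Thus $x_i=x_{i'}$, and then (5) and Lemma 7 give $\dot a_i=\dot a_{i'}$. By (b), this common vector is a multiple of $e_z$. By (a), the unknown entries of $G$ are now determined. A solution is therefore determined by two numbers per atom of $T$, as required.

When $x=0$, omit the unknowns $x_i$. The same argument applies with dimension $|T|$ and does not involve $y$. ∎

### B.5 Proof of Lemma 10

Apply Lemma 9 and its transpose with $x=0$ and $\rho=1/2$. After subtracting a scaling direction, $\dot A$ and $\dot B$ have $O(wn)$ and $O(wm)$ nonzero rows.

Define $\mathcal X_j$ and $X_j$ from $\dot R$ as in Section B.4. Let $X$ be a solid set avoiding the nonzero rows of $\dot A$. Let $Y$ be a solid set avoiding the nonzero rows of $\dot B$ and every $j$ with $|\mathcal X_j|>n/2000$. By Lemma 8, these can be chosen to omit $O(wk_A/s_A)$ and $O(wk_B/s_B)$ atoms. On $X\times Y$ we have $\dot R=A\dot SB^T$.

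For $j\in Y$, let $T_j$ be the atoms omitted by $X_j$. We have $a_i^T\dot Sb_j=0$ for $i\in X\cap X_j$. Lemma 8 then gives $(\dot Sb_j)_t=0$ for every atom $t$ of $X$ outside $T_j$.

Put $\mathcal Y_t=\{j\in Y:t\in T_j\}$. Then

$$\sum_t|\mathcal Y_t|\le\frac6h\sum_j|\mathcal X_j|\le\frac{6wmk_A}{s_A}.$$

Hence only $O(wk_A/s_A)$ atoms have $|\mathcal Y_t|>m/2000$.

For any other atom $t$ of $X$, take a solid set $Y'_t$ avoiding $\mathcal Y_t$. Row $t$ of $\dot S$ is orthogonal to $b_j$ for all $j\in Y\cap Y'_t$. It therefore vanishes on all but $6|\mathcal Y_t|k_B/(ms_B)$ atoms of $Y$. Summing over $t$ leaves at most $36wK/(s_As_B)$ further entries. ∎

### B.6 Proof of Lemma 11

Select each row and column independently with probability $\tau$. By Chernoff's bound, some outcome $X_0,Y_0$ has the following properties:

- $|X_0|\le2\tau n$, $|Y_0|\le2\tau m$ and $|X_F\cap X_0|\ge\tau\zeta n/2$;
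- each row of $X_F$ has at least $\tau\zeta m/2$ positions of $F$ in the columns $Y_0$;
- each column of $Y_F$ has at least $\tau\zeta n/2$ positions of $F$ in the rows $X_0$.

Let $s=\min(s_A,s_B)$. By Lemma 7, any fraction $\tau\zeta/4$ of the rows of $A$ or $B$ spans a coordinate subspace of relative dimension at least $(\tau\zeta/8)^{1/s}$. For $C$ large, its dimension is at least $\max(s_A,s_B)$. Its relative dimension is at least $1-\tau$ once $s\ge s_0(\tau,\zeta)$.

We first find a set $\mathcal S$ of at least $K-3\tau N$ entries on which $\dot S$ must vanish whenever $A\dot SB^T$ vanishes on $F\cap(X_0\times Y_0)$.

If $s<s_0$, then $K\le s_0Q\le3\tau N$, and we take $\mathcal S=\emptyset$. Otherwise, for each $i\in X_F\cap X_0$, the vector $a_i^T\dot S$ must vanish on a fixed set $U_i$ of at least $(1-\tau)k_B$ coordinates. All but $2\tau k_B$ coordinates $u$ lie in at least half of these sets. For each such $u$, column $u$ of $\dot S$ is orthogonal to at least $\tau\zeta n/4$ fixed rows of $A$. It therefore vanishes on a fixed set of at least $(1-\tau)k_A$ entries. This gives $|\mathcal S|\ge(1-3\tau)K$.

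Now consider directions with $\dot A$ supported on $X_F\setminus X_0$, $\dot B$ on $Y_F\setminus Y_0$, and $\dot S$ on $\mathcal S$. Suppose $\dot R$ vanishes on $F$. The positions in $X_0\times Y_0$ give $\dot S=0$. The positions in the columns $Y_0$ then give $\dot A=0$ by Lemma 7, and those in the rows $X_0$ give $\dot B=0$. So $r(F)$ is at least the dimension of this space of directions. ∎

## Appendix C. Local Identifiability

Assume (3). Put $N'=\lceil\varepsilon N/10\rceil$, so that $P+2N'\le N$. We use three disjoint batches $\Omega_0,\Omega_1,\Omega_2$ of $P$, $N'$ and $N'$ samples. Fix the constants

$$\eta=\frac{\varepsilon}{40},\qquad w_0=\frac{\eta}{C_1},\qquad \delta=\frac{\varepsilon w_0}{20},\qquad \kappa=\frac{\delta^2}{30},\qquad \tau=\frac{\delta}{100}.$$

Choose $\zeta>0$ with $4(2\zeta)^\kappa\le e^{-1}$, put $\gamma=\tau\zeta/16$, and finally take $C$ sufficiently large. In the three supporting lemmas, $\theta$ is fixed, generic and satisfies Lemma 6.

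### C.1 Supporting Lemmas

**Lemma 15 (Sampling a Linear Space).** Let $V$ be a space of matrices with $\dim V\le wN'/2$. With probability at least $1-e^{-wN'/8}$, no member of weight at least $w$ vanishes on $N'$ fresh samples.

*Proof.* Track the subspace that vanishes on the samples seen so far. Call a step successful if this subspace shrinks, or if it already has no member of weight at least $w$. Each step succeeds with conditional probability at least $w$. If such a member survives to the end, there are fewer than $\dim V$ successes. Apply the tail bound. ∎

**Lemma 16 (Near Independence).** With probability at least $1-e^{-20\ell}$, we have $r(\Omega_0)\ge P-\delta N$.

*Proof.* Index the samples by $[P]$. For a set $F$ of positions, define $F^\circ=F\setminus(X_F\times Y_F)$ if $F$ is thick, and $F^\circ=F$ otherwise. In both cases $|F^\circ|\le2\zeta nm$. We use two events.

1. For every $H\subseteq[P]$, with $F$ the closure of the samples in $H$, at most $\kappa N$ samples outside $H$ lie in $F^\circ$.
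2. Every rectangle with $\alpha n$ rows and $\alpha'm$ columns contains at most $\alpha\alpha'P+\delta N/10$ samples.

For fixed $H$, the other samples are independent of $F$. So the first event fails with probability at most $4^P(2\zeta)^{\kappa N}\le e^{-N}$. By Hoeffding's bound, the second fails with probability at most $2^{n+m}e^{-\delta^2N/50}$.

Assume both events hold and $r([P])<P-\delta N$. Choose $E\subseteq[P]$ maximising $|E|-(1+\delta/2)r(E)$. Comparison with $[P]$ gives

$$|E|-r(E)\ge\delta N/2. \tag{6}$$

Let $F$ be the closure of $E$. Let $E_2$ be the samples of $E$ in $F^\circ$, and put $E_1=E\setminus E_2$. Extend a basis of $E_1$ to a basis $H$ of $E$. Maximality of $E$ gives

$$|E_2\cap H|=r(E)-r(E_1)\le\frac{|E_2|}{1+\delta/2}.$$

Therefore $\delta|E_2|/3\le|E_2\setminus H|\le\kappa N$, so $|E_2|\le\delta N/10$.

By (6), $E_1$ is nonempty. Hence $F$ is thick and $E_1$ lies in $X_F\times Y_F$. Write $|X_F|=\alpha n$ and $|Y_F|=\alpha'm$. Lemma 11 and the second event give

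$$r(E)=r(F)\ge\alpha\alpha'P-\delta N/20,\qquad |E|\le\alpha\alpha'P+\delta N/5 .$$

These inequalities contradict (6). ∎

**Lemma 17 (Expansion).** With probability at least $1-e^{-20\ell}$, the following statement and its transpose hold. Let $\mathcal X$ be a nonempty set of rows, and let $\mathcal Y$ be a set of columns with $|\mathcal Y|/m\le\min(\eta,|\mathcal X|/n)$. Then some $i\in\mathcal X$ satisfies

$$\operatorname{rank}\{b_j:(i,j)\in\Omega_0\cup\Omega_1,\ j\notin\mathcal Y\}\ge s_A+1 .$$

*Proof.* Fix the two sets and put $\alpha=|\mathcal X|/n$. By Lemma 7, a subspace of dimension at most $s_A$ contains at most $(s_A/k_B+2\gamma)m\le\eta m$ of the $b_j$. While the conclusion fails, each sample therefore increases the sum of the displayed ranks with probability at least $(1-2\eta)\alpha$.

If the conclusion fails at the end, this sum is at most $\alpha ns_A$. However,

$$(1-2\eta)\alpha(P+N')-\alpha ns_A\ge\alpha\varepsilon N/20 .$$

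The failure probability is thus at most $e^{-\alpha\varepsilon^2N/800}$. There are at most $e^{\alpha(n+m)\ell}$ pairs of sets with this value of $\alpha$. Since $\alpha\ge1/n$ and $N\ge C(n+m)\ell$, a union bound finishes the proof. ∎

### C.2 Main Proof

**Proposition 18 (Local Identifiability).** Under the hypotheses of Theorem 12, with probability at least $1-e^{-10\ell}$, the conclusions of Lemmas 6 and 17 hold and no nonzero tangent matrix vanishes on $\Omega$. In particular, $r(\Omega)=P_0$.

*Proof.* By Lemma 16, the tangent matrices vanishing on $\Omega_0$ form a space of dimension at most $\delta N\le w_0N'/2$. By Lemma 15, none of weight at least $w_0$ also vanishes on $\Omega_1$.

Now fix a scale $w=2^{-q}w_0$, with $q\ge0$ an integer, and consider weights in $(w/2,w]$. Lemma 10 provides sets $\mathcal X,\mathcal Y,\mathcal U$ supporting $\dot A,\dot B,\dot S$, with

$$|\mathcal X|\le\eta n,\qquad|\mathcal Y|\le\eta m,\qquad|\mathcal U|\le3C_1wQ .$$

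Count the choices of rows, columns and further entries in that lemma. This gives at most $e^{2C_1wQ}$ possible triples of sets. If $wQ<\ell/C_1$, all three sets are empty, so we may assume $wQ\ge\ell/C_1$.

Fix one triple. A direction supported on it, whose tangent matrix vanishes on $\Omega_0\cup\Omega_1$, is determined by $\dot S$. To see this, suppose $\dot S=0$ and $(\dot A,\dot B)\ne0$. By symmetry, assume that $\dot A$ has at least as large a fraction of nonzero rows as $\dot B$. Apply Lemma 17 to the two sets of nonzero rows. It gives a row with $\dot a_i\ne0$ and $\dot a_i^TSb_j=0$ for vectors $b_j$ of rank greater than $s_A$. This contradicts Lemma 7.

The corresponding tangent matrices thus form a space of dimension at most $3C_1wQ\le wN'/4$. Apply Lemma 15 to $\Omega_2$ with weight $w/2$. The probability that some matrix at this scale survives is at most

$$\exp(2C_1wQ-wN'/16)\le e^{-20\ell}.$$

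There are $O(\ell)$ scales to consider. ∎

## Appendix D. Proof of Theorem 12

### D.1 A Supporting Lemma

Call a triple *normalised* if one specified entry in each column of each outer factor equals one. Rescaling achieves this whenever no column is zero.

**Lemma 19 (Competitors).** Suppose $\theta$ is generic, $k\ge3$ and $r(\Omega)=P_0$. Every real triple that matches $R$ on $\Omega$ satisfies

$$\|A'\|_0+\|B'\|_0\ge ns_A+ms_B .$$

If equality holds, then $A'$ and $B'$ have no zero columns, and:

1. after normalisation, all entries of the triple are algebraic over $\mathbb Q(R_\Omega)$;
2. the map $Z\mapsto(A'ZB'^T)_\Omega$ is injective on $\mathbb R^{k_A\times k_B}$ and takes values in $\mathcal T_\Omega$.

*Proof.* Suppose $A'$ and $B'$ have $z$ zero columns in total. At least $zk/2$ entries of $S'$ then have no effect on the product. Normalise the other columns. The observations lie in a field generated by at most

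$$\|A'\|_0+\|B'\|_0+K-k_A-k_B-z(k/2-1)$$

numbers. By (F1), they have transcendence degree $P_0$. This proves the inequality. In the case of equality, it also gives $z=0$ and part 1.

By (F2), each partial derivative on $\mathbb Q(\theta)$ extends to the entries of the competitor. Differentiate the equations in (1). This shows that $\mathcal T_\Omega$ lies in the image of the competitor's Jacobian with respect to its $P_0$ free coordinates. Since $\dim\mathcal T_\Omega=P_0$, that Jacobian is injective and has image $\mathcal T_\Omega$. Restricting it to the coordinates of $S'$ gives part 2. ∎

### D.2 Main Proof

Reserve the last $\lceil\varepsilon N/4\rceil$ samples as a test batch. By Chernoff's bound, with probability at least $1-e^{-10\ell}$, each row receives at most $2N/n$ samples and each column at most $2N/m$.

Apply Proposition 18, with $\varepsilon/4$ in place of $\varepsilon$, to the unreserved samples. Let $\eta$ be its constant. Apply it also to each of the $n+m$ models obtained by deleting one row or one column. Conditional on which samples are deleted, the others remain independent and uniform. For $C$ large, at least $(1+\varepsilon/4)P+CQ/2$ remain. Assume that all these conclusions hold.

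**Step 1: A uniform rank-one test.** Choose $P_0$ unreserved positions of rank $P_0$. For a matrix $M$, let $\Psi(M)$ be $M$ minus the unique tangent matrix that agrees with $M$ at these positions. The map $\Psi$ is linear and independent of the test batch. If $M_\Omega\in\mathcal T_\Omega$, then $\Psi(M)$ vanishes on $\Omega$.

Fix $p^*\in\mathbb R^{k_A}$ and $q^*\in\mathbb R^{k_B}$, jointly generic over $\mathbb Q(\theta)$. Put $\xi=\eta/(4C_0)$. For integers $0\le u\le n$ and $0\le v\le m$ with $\beta=u/n+v/m>0$, consider all pairs

$$x=Ap+x^\circ,\qquad y=Bq+y^\circ$$

that satisfy

$$\|x^\circ\|_0\le u,\qquad\|y^\circ\|_0\le v,\qquad\|p-p^*\|_0,\ \|q-q^*\|_0\le2\beta N/k. \tag{7}$$

Let $d=\beta(n+m+4N/k)$. There are at most $e^{d\ell}$ choices of the four supports. For each choice, the entries of $\Psi(xy^T)$ are polynomials of degree at most two in at most $d$ variables. By the zero-pattern bound, $\Psi(xy^T)$ has at most $e^{3d\ell}\le e^{15\beta N/C}$ possible supports in total.

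A support of weight at least $\xi\beta$ avoids the test batch with probability at most $e^{-\xi\beta\varepsilon N/4}$. Also $\beta N\ge C\ell$. Hence, with probability at least $1-e^{-10\ell}$, the following holds for all $u,v$ and all pairs satisfying (7):

$$(xy^T)_\Omega\in\mathcal T_\Omega\quad\Longrightarrow\quad\Psi(xy^T)\text{ has weight less than }\xi\beta. \tag{8}$$

The total failure probability so far is at most $(n+m)^{-5}$. The rest of the proof is deterministic. Fix any competitor and normalise it. By Lemma 19, its entries lie in the field $\mathbb F$ of real numbers algebraic over $\mathbb Q(\theta)$, and (2) holds.

**Step 2: Separating the two sides.** Let $\theta_{-i}$ denote the parameters with row $i$ of $A$ removed. Lemma 19 for this smaller model gives $\|a'_i\|_0\le s_A$. Similarly, $\|b'_j\|_0\le s_B$. The lemma for the full model forces equality in all these bounds.

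The equality case therefore applies to each smaller model too. In particular, the entries of $B'$ are algebraic over $\mathbb Q(\theta_{-i})$ for every $i$. By (F3), they are algebraic over $\mathbb Q(S,B)$.

Suppose $q'$ is generic over $\mathbb F$, and let $y=B'q'$. Then the nonzero entries of $A$ are generic over $\mathbb Q(S,B,y)$.

This vector $y$ is also $\eta$-free. Otherwise, it agrees with a combination of $s_A$ rows of $D$, indexed by a set $I$, outside a set $\mathcal Y$ of at most $\eta m$ columns. By (F4), every column of $B'$ lies in the span of these rows outside $\mathcal Y$. The same then holds for every row of $A'S'B'^T$.

By (S1), at least $n/2$ rows have $I_i\ne I$. Lemma 17 gives one whose observed columns outside $\mathcal Y$ have vectors $b_j$ of rank at least $s_A+1$. The vector $a_i^TS$ and the rows of $S$ indexed by $I$ are jointly generic over $\mathbb Q(B)$. Their products with these $b_j$ are therefore linearly independent. This contradicts the agreement of the two factorisations on row $i$.

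The transposed conclusions hold for $x=A'p'$ whenever $p'$ is generic over $\mathbb F$.

**Step 3: The column spaces agree.** Choose smallest sets $\mathcal X,\mathcal Y$ for which there are square matrices $W,W'$ with

$$A'=AW\text{ outside the rows }\mathcal X,\qquad B'=BW'\text{ outside the rows }\mathcal Y .$$

These sets may be all of $[n]$ and $[m]$. We can take $W,W'$ with entries in $\mathbb F$. Suppose that

$$\beta=|\mathcal X|/n+|\mathcal Y|/m>0 .$$

If $WZ=0$, then $(A'ZB'^T)_\Omega$ is supported on the observations in the rows $\mathcal X$. There are at most $2\beta N$ such observations. The injectivity in Lemma 19 gives

$$k_B\dim\ker W\le2\beta N .$$

We can therefore make $W$ invertible by replacing at most $2\beta N/k$ of its rows with standard basis vectors. Call the result $\widetilde W$ and put $p'=\widetilde W^{-1}p^*$. This vector is generic over $\mathbb F$, and $Wp'$ differs from $p^*$ in at most $2\beta N/k$ coordinates. Construct $q'$ from $W'$ and $q^*$ in the same way.

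The pair $x=A'p'$, $y=B'q'$ satisfies (7) with $u=|\mathcal X|$ and $v=|\mathcal Y|$. By (2) and (8), $\Psi(xy^T)$ has weight less than $\xi\beta\le\eta/C_0$.

This matrix is $xy^T$ minus a tangent matrix. By Step 2, Lemma 9 applies to it with $\rho=\eta$. Thus $x$ agrees with a vector of $\operatorname{col}A$ outside at most

$$C_0\xi\beta n/\eta=\beta n/4$$

rows. By (F4), every column of $A'$ agrees with a vector of $\operatorname{col}A$ outside the same rows. The transposed argument gives an exceptional set of size at most $\beta m/4$ for $B'$.

Minimality now gives $\beta\le\beta/2$, a contradiction. Hence $A'=AW$ and $B'=BW'$. Both $W$ and $W'$ are invertible by part 2 of Lemma 19.

**Step 4: The changes of basis are monomial.** Fix a row $i$. The matrix $A$ with this row deleted has full column rank, by Lemma 8 in the smaller model. Lemma 19 for that model then shows that $W$, after rescaling its columns, is algebraic over $\mathbb Q(\theta_{-i})$.

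The nonzero entries of $a_i$ are generic over that field. So no cancellation can occur in $a_i^TW$. The $s_A$ independent rows of $W$ indexed by $I_i$ are therefore supported within the support of $a'_i$, which has size $s_A$. They span a coordinate subspace.

Intersect these subspaces over $i\in C_t$. Since $|C_t\cap C_{t'}|\le0.06h<|C_t|$ for $t'\ne t$, we have $\bigcap_{i\in C_t}I_i=\{t\}$. As $W$ is invertible, the intersection is the span of row $t$ of $W$. It is also a coordinate subspace. Thus $W$ is monomial, and so is $W'$.

Finally, $A(WS'W'^T-S)B^T$ is a tangent matrix that vanishes on $\Omega$, so it is zero. Both $A$ and $B$ have full column rank, which gives $S=WS'W'^T$. ∎

## Appendix E. Proofs of Theorem 13 and Corollary 14

We work on the event of Lemma 6 and treat the three obstructions in turn.

**Too few entries.** Suppose $N<P_0$. Since $\dim\mathcal T=P_0$, some direction has $\dot R_\Omega=0$ and $\dot R\ne0$. The observation map has constant rank near the generic point $\theta$. By the constant rank theorem, this direction is tangent to a curve on which $R_\Omega$ is constant. The matrix $R$ varies along that curve.

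**An unobserved object.** Suppose $N<\frac12L\log L$, and assume $L=n$. The number of unobserved rows has mean at least $(1-o(1))\sqrt n$ and variance at most its mean. With probability tending to one, such a row exists. Rescaling its coefficients changes $R$ and preserves $R_\Omega$.

**An unobserved interaction.** Put $\sigma=s_As_B$ and suppose $N<K\log K/(4\sigma)$. If $\sigma>\log K$, then $N<P_0$. So assume $\sigma\le\log K$.

Let $V$ count the pairs $(t,u)$ that lie in no set $I_i\times J_j$ with $(i,j)\in\Omega$. By (S1), one sample covers a given pair with probability at most $1.03\sigma/K$. Hence $\mathbb EV\ge K^{0.7}$ for large $K$.

Changing one sample changes $V$ by at most $\sigma$. The Efron–Stein inequality gives

$$\operatorname{Var}V\le N\sigma^2\le K\log^2K .$$

Thus $V>0$ with probability tending to one. Changing an uncovered entry of $S$ changes $R$ and preserves $R_\Omega$. This proves Theorem 13.

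For Corollary 14, note that $P_0=(1-o(1))P$. Part 1 then follows from Theorems 12 and 13. For part 2, we have $K/\min(s_A,s_B)\le P$, and either $K\le n+m$ or $\ell\le\log K$. Also $\log K\le2\ell$. Therefore $P+Q$, the maximum in Theorem 13, and the expression in part 2 agree up to absolute constant factors. ∎
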